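\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\tt #1}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf Constructing the Best Bayes Minimax Estimator via Superharmonic Majorants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a prior distribution $\pi_0$ for the mean of a $k$-variate normal distribution, one minimax estimator has the least Bayes risk under quadratic loss. It is generalized Bayes for a measure $\pi^*\ge\pi_0$. We prove that, up to a factor depending only on $k$, the marginal density of $\pi^*$ is the pointwise smallest among those of all measures above $\pi_0$ whose Bayes rules are minimax. For regular priors, an explicit integral transformation then identifies the square root of this marginal, up to constant factors, with a least superharmonic majorant. A necessary and sufficient condition for the best minimax estimator to be proper Bayes follows. When $k\ge5$, it is proper Bayes for every prior with finite variance and for every spherical unimodal prior, and every admissible minimax estimator is a limit of proper Bayes minimax estimators. For light-tailed priors, spherical or not, the best minimax estimator behaves at infinity like the James--Stein estimator with the extreme constant $2(k-2)$.
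\end{abstract}

\noindent AMS 2020 subject classifications: Primary 62C20, 62C10, 62C15; secondary 31B05.

\noindent Keywords and phrases: Bayes estimate, integral transformations, minimax estimate, multivariate normal mean, restricted Bayes estimate, superharmonic majorant.

\section{Introduction}

An estimator of a normal mean should make good use of prior information, and it should do no harm when that information is wrong. Bayes minimax estimators are meant to meet both demands. Many are known, but their priors are usually chosen because minimaxity can be proved for them. In this paper we start from an arbitrary prior and study the minimax estimator that is best for it.

Let $X\sim{\cal N}_k(\theta,I_k)$ with $k\ge3$. A prior with marginal density $m$ has Bayes rule $X+\nabla\log m(X)$, which is minimax when $\sqrt m$ is superharmonic (Stein \cite{St81}). Proper Bayes minimax rules exist exactly when $k\ge5$ (Strawderman \cite{Str71,Str72}). Fourdrinier, Strawderman and Wells \cite{FSW98} construct them among variance mixtures of normals. In \cite{FSW25} the same authors treat general spherical priors, by solving a differential equation for $\sqrt m$ and inverting an integral transform. The inverse has to be nonnegative and, for a proper prior, integrable. Outside the variance mixtures, they leave the construction of proper priors open.

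We approach the construction through an extremal problem. For a probability measure $\pi_0$,
\begin{equation}\label{HL}
\text{minimize }\int R(\theta,\delta)\,\pi_0(d\theta)\quad\text{subject to}\quad R(\theta,\delta)\le k\ \text{ for all }\theta,
\end{equation}
where $R$ is the quadratic risk. This is the restricted Bayes problem of Hodges and Lehmann \cite{HL52}, with the bound set at the minimax risk. Every proper Bayes minimax rule solves (\ref{HL}) for its own prior, so none is left out. The solution $\delta^*$ is generalized Bayes for a measure $\pi^*\ge\pi_0$. No estimator has maximum risk below $k$, so duality gives no bound on the mass of $\pi^*$, which may be infinite.

Our main result, Theorem \ref{main}, determines the size of $\pi^*$. If $\pi'\ge\pi_0$ is any measure with a minimax Bayes rule, then the marginals satisfy $m^*\le C\,m'$ everywhere, with $C$ depending only on $k$. For regular $\pi_0$, with marginal $m_0$, it follows that $\sqrt{m^*}$ is comparable to the least superharmonic majorant of $\sqrt{m_0}$, and that $\delta^*$ is proper Bayes if and only if this majorant is square integrable. This is so although $\sqrt{m^*}$ is never superharmonic when the constraint in (\ref{HL}) binds.

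Section 2 sets up the problem, gives a converse to Stein's condition, and introduces a transformation that sends every positive superharmonic function to a prior with a minimax Bayes rule. Section 3 contains the main result and its consequences for proper Bayes rules. Section 4 finds the exact tail of $\delta^*$ for light-tailed priors, and Section 5 concludes. The technical lemmas are proved in the Appendix.

Restricted Bayes rules for a normal mean were studied by Efron and Morris \cite{EM71} and, through Fisher information, by Bickel \cite{Bi83} and Marazzi \cite{Ma85}. Koenker and Gu \cite{KG26} compute them in one dimension, where the bound must exceed the minimax risk. In higher dimensions the exact problem has been regarded as very difficult \cite[Section 4.7]{Be85}. Berger \cite{Be82a,Be82b} and Chen \cite{Ch88} obtain explicit substitutes, in particular by bounding the unbiased estimator of the risk instead of the risk. Their rules are the closest antecedents of the superharmonic majorant used here. Recently, Bhagwat, Strawderman and George \cite{BSG26} obtained nonspherical proper Bayes minimax rules from finite mixtures of suitably flattened priors. We know of no earlier result on the size or the propriety of the exact solution of (\ref{HL}) for a general prior.

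\section{The Model}

Let $Z\sim{\cal N}_k(0,I_k)$, $P_tf(x)=\E f(x+\sqrt t\,Z)$ and $P=P_1$. The same symbols denote Gaussian convolution of measures. A \emph{prior} is a nonzero Borel measure $\pi$, not necessarily normalized, whose marginal $m=P\pi$ is finite. Its Bayes rule is $\delta_\pi(x)=x+\gamma(x)$ with $\gamma=\nabla\log m$. We call $\pi$ \emph{minimax} if $R(\theta,\delta_\pi)=\E_\theta|\delta_\pi(X)-\theta|^2\le k$ for all $\theta$. When $\gamma$ and $\nabla\gamma$ are bounded, Stein's formula \cite{St81} reads
\begin{equation}\label{stein}
D:=k-R(\cdot,\delta_\pi)=-PS,\qquad S:=2\dv\gamma+|\gamma|^2=4\,\frac{\Delta\sqrt m}{\sqrt m}.
\end{equation}
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$ and on their subscripts, and $f\asymp g$ means $cg\le f\le Cg$. We identify a density with its measure.

Write $G\nu(x)=c_k\int|x-y|^{2-k}\nu(dy)$ for the Newtonian potential, so that $-\Delta G\nu=\nu$. We use three classical facts \cite[Chapters 3--5]{AG01}. A positive superharmonic function on $\R^k$ is a nonnegative constant plus a potential. A bounded continuous positive function has a least superharmonic majorant. Finally, by the \emph{domination principle}, a finite potential $G\sigma$ that lies below a positive superharmonic function on the support of $\sigma$ lies below it everywhere.

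To a minimax prior we attach the functions
\[
b=P\gamma,\qquad W=P|\gamma|^2-|b|^2,\qquad V=D+W,\qquad s=\exp\big(\tfrac12P\log m\big).
\]
Here $b$ is the bias, and $D$ and $W$ are nonnegative. The first lemma shows that Stein's condition is necessary up to bounded factors. It rests on the differential inequality for the bias used by Stein \cite{St56}; the bound on $\gamma$ is in the spirit of Brown \cite{Br71}.

\begin{lemma}\label{converse}
Let $\pi$ be a minimax prior.
\begin{enumerate}
\item For $j\ge0$ and $t>0$, we have $|\nabla^j\gamma|\le C_j$ and $\E[e^{t|\theta-x|}\mid X=x]\le C_t$.
\item The function $s$ is superharmonic, with $\nu:=-\Delta s=Vs/4$. Moreover $m\asymp s^2$ and
\begin{equation}\label{growth}
s(y)\le C(1+|x-y|)^{k-2}s(x)\qquad\text{for all }x,y.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The rule $\delta_\pi$ is the gradient of the convex function $\log m(x)+|x|^2/2$. Hence $\gamma(\theta)\cdot Z\le(\delta_\pi(\theta+Z)-\theta)\cdot Z$. Taking expectations of positive parts gives $c|\gamma(\theta)|\le k$. Therefore
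\begin{equation}\label{mgf}
\E[e^{a\cdot(\theta-x)}\mid X=x]=e^{|a|^2/2}\,\frac{m(x+a)}{m(x)}\le e^{|a|^2/2+C|a|}.
\end{equation}
Part 1 follows, since the derivatives of $\delta_\pi$ are posterior cumulants.

Next, $b=2\nabla\log s$, so $4\Delta s/s=2\dv b+|b|^2=PS-W=-V$. As $\log m$ is Lipschitz, $|\log m-P\log m|\le C$. Finally $s\ge c\,s(y)$ on the ball $B(y,1)$, and the minimum principle outside this ball gives (\ref{growth}).
\end{proof}

In the other direction, a prior can be obtained from a superharmonic function with no inversion, by the quadratic integral transformation
\[
{\cal T}[u](\theta)=\E\,[u(\theta+Z)\,u(\theta-Z)].
\]

\begin{lemma}\label{transform}
If $u$ is positive and superharmonic, then ${\cal T}[u]$ is the density of a minimax prior, with marginal $(P_2u)^2\le u^2$. If $u^2\ge m_0$ for a marginal $m_0$, then ${\cal T}[u]\ge2^{-k/2}m_0$.
\end{lemma}

\begin{proof}
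For an independent copy $Z'$ of $Z$, the vectors $Z'+Z$ and $Z'-Z$ are independent ${\cal N}_k(0,2I_k)$. Thus $P{\cal T}[u]=(P_2u)^2$, and $P_2u$ is superharmonic and at most $u$. It is a nonnegative constant plus a mixture of translates of $P_2|\cdot|^{2-k}$, a function whose derivatives are bounded by multiples of itself. So (\ref{stein}) applies and gives minimaxity. The convexity of $\log m_0(x)+|x|^2/2$ yields $u(\theta+z)u(\theta-z)\ge e^{-|z|^2/2}m_0(\theta)$, which proves the last claim.
\end{proof}

Since $P_2s\asymp s$, the marginals of minimax priors are, up to bounded factors, exactly the functions $(P_2u)^2$. The next lemma, proved in Appendix \ref{A1}, adapts the duality of \cite{HL52,Bi83} to measures that may have infinite mass.

\begin{lemma}\label{exist}
For every probability measure $\pi_0$, Problem (\ref{HL}) has a solution $\delta^*$, unique up to null sets and hence admissible. It is the Bayes rule of a minimax prior $\pi^*\ge\pi_0$, and it is proper Bayes if and only if $\pi^*$ is finite. The marginal $m^*$ is bounded, and the functions attached to $\pi^*$ satisfy
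\begin{equation}\label{slack}
D\,d\pi^*=D\,d\pi_0\ne0,\qquad s=G\nu,\qquad\int s\,d\nu<\infty.
\end{equation}
\end{lemma}

\noindent{\bf Remark.} If $\delta_{\pi_0}$ is not minimax, then $\pi^*\ne\pi_0$, so $D$ vanishes somewhere but not everywhere. By (\ref{stein}) this is incompatible with $S\le0$. Thus no construction that imposes $\Delta\sqrt m\le0$ can produce $\delta^*$.

\section{General Priors}

\subsection{The Main Result}

Call $\pi_0$ \emph{regular} if, outside some compact set, it has a density at most $\Lambda m_0$ for a constant $\Lambda$, where $m_0=P\pi_0$. Compactly supported priors, nondegenerate normal priors, and densities with a uniformly continuous logarithm are all regular.

\begin{theorem}\label{main}
Let $k\ge3$ and let $\pi_0$ be any probability measure on $\R^k$.
\begin{enumerate}
\item If $\pi'\ge\pi_0$ is a minimax prior with marginal $m'$, then
\[
m^*(x)\le C\,m'(x)\qquad\text{for all }x\in\R^k,
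\]
where $C$ depends only on $k$.
\item The estimator $\delta^*$ is proper Bayes if and only if some mixture $\alpha\pi_0+(1-\alpha)\pi_1$, with $0<\alpha\le1$ and $\pi_1$ a probability measure, has a minimax Bayes rule.
\item Let $u_0$ be the least superharmonic majorant of $\sqrt{m_0}$. Then $m^*\ge c\,u_0^2$. If $\pi_0$ is regular, then also $m^*\le C_{\pi_0}u_0^2$, so that $\delta^*$ is proper Bayes if and only if $\int u_0^2<\infty$.
\end{enumerate}
\end{theorem}

The idea of the proof is that, where $m^*$ is much larger than $m'$, most of $\pi^*$ is carried by points at which the risk equals $k$. This forces $s$ to be nearly harmonic there, which is enough for a maximum principle. Three lemmas, proved in Appendices \ref{A2}--\ref{A4}, make this precise. For a minimax prior and $a\ge0$, put
\[
M_a(x)=\int\frac{\nu(dy)}{(1+|x-y|)^{k-2+a}},\qquad q=\frac{M_2}{s},\qquad\Theta=V+|b|^3+|\nabla b|^{3/2}.
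\]

\begin{lemma}\label{aux}
For every minimax prior, $j\ge1$ and $0<\eps<1/2$:
\begin{enumerate}
\item $M_0\le Cs$, and $s\le CM_0$ if $s=G\nu$;
\item $|\nabla b|^2\le W$, $\ |\gamma-b|+|\nabla^j\gamma|\le C_{j,\eps}W^{1/2-\eps}$, and $V(x)\le C_\eps(\int_{B(x,1)}V)^{1-\eps}$;
\item $|b|^2\le Cq$ and $|\nabla b|\le C_\eps q^{1-\eps}$;
\item $G(s\Theta)\le Cs$.
\end{enumerate}
\end{lemma}

For $L\ge1$ and a ball or annulus $A$ of radius or width at least $L$, define the weight
\[
\psi(y)=L^{-k}\int_A\exp\Big(-\sqrt{1+|y-a|^2/L^2}\Big)\,da .
\]
It satisfies $|\nabla^j\psi|\le C_jL^{-j}\psi$ and $\psi(y)\le Ce^{-{\rm dist}(y,A)/(2L)}$, and $\psi\ge c$ on $A$. Primes denote the functions attached to a second prior $\pi'$.

\begin{lemma}\label{local}
Let $\pi$ and $\pi'$ be minimax priors. For each integer $n\ge3$ and all $L\ge C_n$,
\begin{align}
\int\psi\,m\,V&\le4\int\psi D\,d\pi+C_n\int\psi\,m\,(L^{-1}U+L^{-n}),\label{L1}\\
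\int\psi D\,d\pi'&\le C_n\int\psi\,m'\,(\Theta+\Theta'+L^{-n}),\label{L2}
\end{align}
where $U$ may be any one of the functions $|b|^3+|b||\nabla b|$, $\ |b|^2$ and $\Theta$.
\end{lemma}

\begin{lemma}\label{dom}
There is $\eta_0>0$, depending only on $k$, with the following property. Let $s=G\nu$ be attached to a minimax prior, with $\int s\,d\nu<\infty$. Let $E$ be closed and $d={\rm dist}(\cdot,E)$, with $d=\infty$ if $E$ is empty. Suppose that a measure $\sigma$ satisfies $G\sigma\le\eta_0s$ and that, for some $r_*\ge1$,
\begin{equation}\label{hyp}
\int_{B(x,r)}s\,d\nu\le\int_{B(x,2r)}s\,d\sigma+r^{-2k}s(x)^2\qquad\text{whenever }r_*\le r\le d(x)/3 .
\end{equation}
Then $s\le C_{r_*}u$ on $\R^k$ for every positive superharmonic $u$ such that $u\ge s$ on $\{d\le1\}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Unprimed functions refer to $\pi=\pi^*$. With Part 3 in view, assume only that $\pi'$ is minimax and that $\pi'\ge\pi_0$ outside a compact set $K$, possibly empty. For $\eta\in(0,1)$, to be chosen, put
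\[
E=K\cup\{s'\ge\eta s\}.
\]
Let $r\le d(x)/3$ be large, and take $A=B(x,r)$, $L=\sqrt r$ and $n=10k$. By (\ref{slack}),
\[
\int\psi D\,d\pi=\int\psi D\,d\pi_0\le\int\psi D\,d\pi'+k\int_K\psi\,d\pi .
\]
We insert this in (\ref{L1}) and apply (\ref{L2}). By (\ref{growth}) and $s'(x)<s(x)$, each of $m(y)$, $m'(y)$ and $\pi(B(y,1))$ is at most $C(1+|y-x|)^{2k-4}s(x)^2$. Outside $B(x,2r)$, and in particular on $K$, we have $\psi(y)\le Ce^{-|y-x|/(4\sqrt r)}$. So the integrals outside $B(x,2r)$ and the terms in $L^{-n}$ contribute at most $Cr^{-2k-4}s(x)^2$. Hence
\[
\int_{B(x,r)}s\,d\nu\le C\int_{B(x,2r)}\big\{s'^2(\Theta+\Theta')+r^{-1/2}s^2\Theta\big\}+Cr^{-2k-4}s(x)^2 .
\]
As $s'<\eta s$ on $B(x,2r)$, this gives (\ref{hyp}) with $r_*$ depending only on $k$ and $\eta$, and with
\[
\sigma=C\,(\eta^2s\,\Theta+\eta\,s'\Theta')\,{\bf 1}_{\R^k\setminus E}.
\]
By Lemma \ref{aux}, $G\sigma\le C(\eta^2s+\eta s')$. Thus $G\sigma\le C\eta^2s$ on the support of $\sigma$, and hence everywhere by the domination principle. Fix $\eta$, depending only on $k$, so that $C\eta^2\le\eta_0$.

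Let $\kappa$ be the larger of $1/\eta$ and $\sup_Ks/s'$. Since $\log s$ and $\log s'$ are Lipschitz, $s\le C\kappa s'$ on $\{d\le1\}$. Lemmas \ref{dom} and \ref{converse} now give
\begin{equation}\label{comp}
m^*\le C\kappa^2m'\qquad\text{on }\R^k.
\end{equation}
With $K$ empty, this is Part 1.

If the mixture in Part 2 exists, divide it by $\alpha$ and apply Part 1 to see that $m^*$ is integrable. Conversely, a finite $\pi^*$ is such a mixture once normalized.

For Part 3, $Cs$ is a superharmonic majorant of $\sqrt{m^*}\ge\sqrt{m_0}$, so $u_0\le Cs\le C\sqrt{m^*}$. If $\pi_0$ is regular, Lemma \ref{transform} shows that $\pi'=2^{k/2}\Lambda\,{\cal T}[u_0]$ is minimax, is at least $\pi_0$ outside a compact set, and has $m'\le2^{k/2}\Lambda u_0^2$. Apply (\ref{comp}).
\end{proof}

\subsection{Proper Bayes Minimax Rules}

By (\ref{growth}), the marginal of a minimax prior is at least a multiple of $(1+|x|)^{4-2k}$. So $\pi^*$ is infinite for $k=3,4$, in agreement with \cite{Str72}. From dimension five on, it is finite under mild conditions.

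\begin{theorem}\label{proper}
Let $k\ge5$.
\begin{enumerate}
\item The estimator $\delta^*$ is proper Bayes if $\pi_0$ is spherical and unimodal, that is, if apart from an atom at $0$ it has a density which is a nonincreasing function of $|\theta|$. This covers all variance mixtures of normals.
\item The estimator $\delta^*$ is proper Bayes if $\int|\theta|^2\pi_0(d\theta)<\infty$.
\item For every minimax estimator $\delta$ and every nonempty compact set $K$, some proper Bayes minimax estimator has risk at most $R(\cdot,\delta)$ on $K$. If $\delta$ is also admissible, it equals almost everywhere a locally uniform limit of proper Bayes minimax estimators.
\end{enumerate}
\end{theorem}

\begin{proof}
For Part 1, let $p$ be the density and $|\theta|\ge1$. Then $p\ge p(\theta)$ on the unit ball centered at $\theta-\theta/|\theta|$, so $m_0(\theta)\ge c\,p(\theta)$ and $\pi_0$ is regular. The marginal $m_0$ is radial and nonincreasing. Let $\alpha_0=\sqrt{m_0(0)}$ and, for $j\ge1$, let $\alpha_j$ be the value of $\sqrt{m_0}$ at radius $2^{j-1}$. Then $\sum2^{jk}\alpha_j^2\le C$. The functions $h_j(x)=\min\{1,(2^j/|x|)^{k-2}\}$ are superharmonic and, as $k\ge5$,
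\[
\int h_ih_j\le C\,2^{(i+j)k/2}\,2^{-|i-j|(k-4)/2}.
\]
Hence $\sum\alpha_jh_j$ is a square integrable superharmonic majorant of $\sqrt{m_0}$, and Theorem \ref{main} applies.

For Part 2, let $s$ and $\nu$ refer to $\pi^*$, and let constants depend on $\pi_0$. Put $A_0=B(0,1)$, $A_j=\{2^{j-1}\le|x|<2^j\}$ for $j\ge1$, and
\[
e_j=\int_{A_j}s\,d\nu,\qquad y_j^2=\int_{A_j}\big(|\nabla s|^2+4^{-j}s^2\big).
\]
We have $s=\sum v_i$ with $v_i=G(\nu{\bf 1}_{A_i})$, and
$c\,2^{i(2-k)}\nu(A_i)^2\le\int_{A_i}v_i\,d\nu=\int|\nabla v_i|^2\le e_i$.
Estimating $v_i$ on $A_j$ by Hardy's inequality when $|i-j|\le1$, and by the size of the Newtonian kernel and its gradient otherwise, we get
\begin{equation}\label{y}
y_j\le C\sum_i2^{-|i-j|(k-2)/2}\sqrt{e_i}.
\end{equation}
Apply (\ref{L1}) with $A=A_j$, $L=2^{j/2}$, $n=2k+6$ and $U=|b|^2$. By (\ref{slack}) and the boundedness of $m^*$, for large $j$,
\begin{equation}\label{e}
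e_j\le C\,\pi_0(|\theta|\ge2^{j-2})+C\,2^{-j/2}(y_{j-1}^2+y_j^2+y_{j+1}^2)+C\,8^{-j}.
\end{equation}
Let $w_j=2^{\min(j,J)}$. Since $w_j\le2^{|i-j|}w_i$ and $(k-2)/2>1$, Young's inequality and (\ref{y}) give $\sum w_j^2y_j^2\le C\sum w_j^2e_j$, which is finite by (\ref{slack}). By (\ref{e}) and the moment assumption,
\[
\sum w_j^2y_j^2\le C+C\sum2^{-j/2}w_j^2y_j^2 ,
\]
with $C$ independent of $J$. Absorb the terms with large $j$ on the left and let $J\to\infty$. Then $\int s^2\le\sum4^jy_j^2<\infty$.

For Part 3, the set $\cal M$ of minimax estimators is convex and weakly compact in $L^2({\cal N}_k(0,I_k))$, because it is bounded and each $R(\theta,\cdot)$ is convex and lower semicontinuous. Its members have continuous risk functions. Let $\delta_1$ minimize $\max_K\{R(\cdot,\delta')-R(\cdot,\delta)\}$ over $\delta'\in\cal M$, with minimum $t\le0$. In $C(K)$, the functions lying above $R(\cdot,\delta')-R(\cdot,\delta)$ for some $\delta'\in\cal M$ form a convex set disjoint from $\{g:\max g<t\}$. Separation gives a probability measure $\pi_0$ on $K$ with $\int\{R(\cdot,\delta')-R(\cdot,\delta)\}\,d\pi_0\ge t$ for all $\delta'\in\cal M$. So $\delta_1$ solves (\ref{HL}) for $\pi_0$, and it is proper Bayes by Part 2.

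Let $K$ increase through balls to $\R^k$. By Lemma \ref{converse}, a subsequence of these Bayes rules converges locally uniformly. The limit has risk at most $R(\cdot,\delta)$ everywhere. If $\delta$ is admissible, strict convexity of the loss forces the limit to equal $\delta$ almost everywhere.
\end{proof}

\noindent{\bf Remark.} The mass of $\pi^*$ bounds the marginal cost of minimaxity. Since $\delta^*$ is Bayes for $\pi^*$ and has risk $k$ on the support of $\pi^*-\pi_0$, raising the bound in (\ref{HL}) from $k$ to $k+t$ lowers the Bayes risk by at most $(\pi^*(\R^k)-1)\,t$.

\subsection{Two Examples}

Both examples take $k\ge5$.

\subsubsection{Example 1}

The order two in Theorem \ref{proper} cannot be lowered. Let $\pi_0$ give weight proportional to $j^34^{-j}$, for $j\ge1$, to the uniform distribution on the cube $[0,2^j]^{k-2}\times\{0\}^2$. All its moments of order less than two are finite. Put $r=2^j$. On the closed unit neighborhood of the $j$th cube, $s^2\ge c\,m_0\ge c\,j^3r^{-k}$. The uniform distribution on this neighborhood has potential at most $Cjr^{2-k}$ everywhere, and at least $cr^{2-k}$ on $B(0,r)$. By the domination principle, $s^2\ge c\,jr^{-k}$ on $B(0,r)$. Hence $\int m^*\ge cj$ for every $j$, and $\delta^*$ is not proper Bayes.

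\subsubsection{Example 2}

Some regularity is needed for the upper bound in Part 3 of Theorem \ref{main}. Let $\pi_0$ give mass proportional to $(1+|z|)^{4-2k}$ to each $z\in\mathbb Z^k$, so that $u_0^2\asymp m_0\asymp(1+|x|)^{4-2k}$. For $\pi^*$ we have $P|\gamma|^2\le|b|^2+V=-2\dv b$, whose average over $B(0,r)$ is $O(1/r)$. So there are lattice points $z_j$ with $\gamma(z_j+\cdot)\to0$ locally uniformly. By (\ref{mgf}), the posterior law of $\theta-z_j$ given $X=z_j$ tends to ${\cal N}_k(0,I_k)$. Its atom at $0$ is at least $c\,u_0^2(z_j)/m^*(z_j)$, so $m^*/u_0^2$ is unbounded.

\section{The Light-Tailed Case}

\subsection{The Main Result}

When $\pi_0$ has light tails, the bounds can be sharpened to an expansion, whose leading shrinkage term does not depend on the prior.

\begin{theorem}\label{tail}
Let $k\ge3$ and let $\pi_0$ have finite moments of all orders. There is $a>0$ such that, for every $\eps>0$, as $|x|\to\infty$ and $|\theta|\to\infty$,
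\begin{align*}
m^*(x)&=a\,|x|^{4-2k}\big(1+O(|x|^{-1+\eps})\big),\\
\delta^*(x)&=\Big(1-\frac{2(k-2)}{|x|^2}\Big)x+O(|x|^{-3/2+\eps}),\\
R(\theta,\delta^*)&=k-O(|\theta|^{-3+\eps}).
\end{align*}
\end{theorem}

\begin{proof}
All functions refer to $\pi^*$, and constants may depend on $\pi_0$ and on the exponents. Take $A=B(x,r)$ and $L=\sqrt r$, with $1\le r\le|x|/3$. Then $\int\psi D\,d\pi^*\le k\int\psi\,d\pi_0$ decays faster than any power of $|x|$, whereas $s(x)\ge c(1+|x|)^{2-k}$. As in the proof of Theorem \ref{main}, (\ref{L1}) gives (\ref{hyp}) with $E=\{0\}$ and $\sigma=Cr_*^{-1/2}s\Theta$, for all large $r_*$. Lemma \ref{dom}, with $u$ a multiple of $\min(1,|x|^{2-k})$, yields
\[
s(x)\asymp(1+|x|)^{2-k}.
\]

Fix $\beta\in(0,1)$ and take $r=|x|^\beta$. Now $s\asymp s(x)$ on $B(x,|x|/2)$. So, writing $\av$ for averages, (\ref{L1}) with $n$ large gives
\begin{equation}\label{avg}
\av_{B(x,r)}V\le C|x|^{-\beta/2}\av_{B(x,2r)}U+O(|x|^{-3}).
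\end{equation}
Also, by the definition of $q$ and $M_0\le Cs$,
\begin{equation}\label{qb}
q(y)\le C\int_{|z|\le|x|/4}\frac{V(y+z)}{(1+|z|)^k}\,dz+C|x|^{-2}\qquad\text{for }|y-x|\le|x|/4 .
\end{equation}
Suppose that $\av_{B(x,|x|^\beta)}V=O(|x|^{-\alpha})$, which is true for $\alpha=0$. Each ball $B(x+z,2r)$ with $|z|\le|x|/4$ is covered by boundedly many balls of this form. Hence $\av_{B(x,2r)}q=O(|x|^{-\alpha}\log|x|+|x|^{-2})$. By (\ref{avg}) with $U=|b|^2\le Cq$, we may replace $\alpha$ by $\min(\alpha+\beta/4,2)$. Finitely many steps lead to $\alpha=2$, so that $\int_{B(x,1)}V=O(|x|^{k\beta-2})$.

As $\beta$ is arbitrary, Lemma \ref{aux} gives $V=O(|x|^{-2+\eps})$ for every $\eps>0$. By (\ref{qb}) the same bound holds for $q$, and so $|b|^3+|b||\nabla b|=O(|x|^{-3+\eps})$. Using this function as $U$ in (\ref{avg}), and Lemma \ref{aux} again, we obtain
\[
V(x)=O(|x|^{-3+\eps})\qquad\text{for every }\eps>0.
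\]
This proves the claim on the risk. It also gives $\nu(y)=O(|y|^{-k-1+\eps})$. Splitting the integral $s=G\nu$ at $|y|=|x|/2$, we find
\[
\nabla^js(x)=c_k\,\nu(\R^k)\,\nabla^j|x|^{2-k}+O(|x|^{1-k-j+\eps}),\qquad j=0,1.
\]
Thus $b(x)=-2(k-2)x/|x|^2+O(|x|^{-2+\eps})$. Lemma \ref{aux} gives $\gamma-b=O(|x|^{-3/2+\eps})$, which proves the expansion of $\delta^*$. Finally $\gamma=O(1/|x|)$, so $\log(m^*/s^2)=O(1/|x|)$.
\end{proof}

\noindent{\bf Remark.} The function $|x|^{4-2k}$ is the boundary solution examined in \cite[Section 4.2]{FSW25}, where it is shown not to arise as a marginal. Theorem \ref{tail} shows that it is nevertheless the tail of the optimal marginal for every light-tailed prior.

\subsection{An Example: The Normal Prior}

Let $\pi_0={\cal N}_k(0,\tau I_k)$ with $\tau>0$. The majorant $u_0$ equals $\sqrt{m_0}$ for $|x|^2\le2(k-2)(1+\tau)$ and is a multiple of $|x|^{2-k}$ beyond. Treating $u_0^2$ as a marginal gives Berger's rule \cite{Be82a},
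\[
\Big(1-\min\Big\{\frac1{1+\tau},\frac{2(k-2)}{|x|^2}\Big\}\Big)x ,
\]
which is not analytic and therefore not generalized Bayes. By Theorem \ref{tail}, the admissible rule $\delta^*$ has the same shrinkage at infinity. Since $\pi_0\le(1+1/\tau)^{k/2}m_0$ everywhere, the proof of Theorem \ref{main} gives $m^*\asymp u_0^2$ uniformly in $\tau\ge1$.

By uniqueness, $\pi^*$ is spherical. The measure $\pi^*-\pi_0$ is carried by the zeros of the radial analytic function $D\not\equiv0$, and its support is unbounded by Theorem \ref{tail}. So $\pi^*$ is the normal prior plus uniform masses on a sequence of spheres whose radii tend to infinity. For $k\ge5$ it is a proper spherical minimax prior that is not a variance mixture of normals. Its finite moments are exactly those of order less than $k-4$.

\section{Concluding Remarks}

Superharmonicity of $\sqrt m$ has served as a convenient sufficient condition for minimaxity. We have shown that, up to bounded factors, it is also necessary and, for regular priors, determines the optimal marginal, even though the optimal rule violates it whenever the constraint binds. For $k\ge5$, a statistician whose prior has finite variance and who insists on minimaxity is led to another proper prior, which contains the original one as a component. We do not obtain a closed form for $\pi^*$, and we have not tracked the dependence of the constant in Theorem \ref{main} on $k$. It would be of interest to find that dependence, and to treat an unknown variance.

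\appendix
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\section*{Appendix}

\subsection{Proof of Lemma \ref{exist}}\label{A1}

Put $I(\pi)=\int|\nabla m|^2/m=4\int|\nabla\sqrt m|^2$. For a finite prior $\rho$ with marginal $h$, we have $I(\rho)\le k\rho(\R^k)$, and Brown's identity \cite{Br71} states that, for every estimator $\delta$,
\begin{equation}\label{brown}
\int\{k-R(\theta,\delta)\}\,\rho(d\theta)=I(\rho)-\int|\delta-\delta_\rho|^2h .
\end{equation}
We minimize $I$ over the priors $\pi\ge\pi_0$ with $m\in L^{k/(k-2)}$, a class that contains $\pi_0$. Along a minimizing sequence, Sobolev's inequality bounds the marginals in $L^{k/(k-2)}$, so the masses of unit balls are uniformly bounded. A subsequence converges vaguely, and its marginals converge pointwise together with their gradients. By Fatou's lemma the limit $\pi=\pi^*$ is a minimizer. Its marginal $m$ is bounded, and $0<I(\pi)<\infty$.

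For a finite prior $\rho$ and $t>0$,
\[
\frac{I(\pi+t\rho)-I(\pi)}t=I(\rho)-\int\frac{mh}{m+th}\,|\delta_\pi-\delta_\rho|^2 .
\]
As $t\downarrow0$ this tends to $\int D\,d\rho$, by monotone convergence and (\ref{brown}). Taking point masses for $\rho$ gives $D\ge0$, so $\pi$ is minimax. The prior $(\pi+t\pi_0)/(1+t)$ also belongs to the class, so $I(\pi+t\pi_0)\ge(1+t)I(\pi)$. Hence $\int D\,d\pi_0\ge I(\pi)$.

Next let $\chi(\theta)=e^{-|\theta|/L}$ with $L\ge1$. The finite prior $\chi\pi$ has marginal $m\tilde\chi$, where $\tilde\chi(x)=\E[\chi(\theta)\mid x]\le1$. By Lemma \ref{converse}, $\tilde\chi\ge c\chi$ and $|\nabla\tilde\chi|=|{\rm Cov}(\theta,\chi(\theta)\mid x)|\le C\chi/L$. Thus
\[
I(\chi\pi)^{1/2}\le I(\pi)^{1/2}+C\Big(L^{-2}\int\chi m\Big)^{1/2}.
\]
The last term tends to $0$ as $L\to\infty$, because $L^{-2}\chi\to0$ weakly in $L^{k/2}$. For any minimax $\delta$, (\ref{brown}) with $\rho=\chi\pi$ and monotone convergence now give
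\[
\int\{k-R(\cdot,\delta)\}\,d\pi_0\le\int\{k-R(\cdot,\delta)\}\,d\pi\le I(\pi)\le\int D\,d\pi_0 .
\]
So $\delta_\pi$ solves (\ref{HL}), and the choice $\delta=\delta_\pi$ shows that $D\,d\pi=D\,d\pi_0\ne0$. The solution is unique by strict convexity. A Bayes rule determines its marginal, and hence its prior, up to a constant factor. So $\delta^*$ is proper Bayes exactly when $\pi$ is finite.

Finally $s\in L^{2k/(k-2)}$, so $s$ has no constant part and $s=G\nu$. Moreover
\[
\int|\nabla s|^2\le C\int m\,P|\gamma|^2=C\int|\gamma|^2Pm\le C\,I(\pi).
\]
For a standard cutoff $\zeta$ of a large ball, $\int\zeta^2s\,d\nu\le2\int|\nabla s|^2+\int s^2|\nabla\zeta|^2$. This stays bounded by H\"older's inequality, so $\int s\,d\nu<\infty$. \hfill$\Box$

\subsection{Proof of Lemma \ref{aux}}\label{A2}

The bound $M_0\le Cs$ follows from $G\nu\le s$. Since $\log s$ is Lipschitz, $s(x)$ is comparable to its mean over the unit sphere about $x$. If $s=G\nu$, this mean is $c_k\int\max(1,|x-y|)^{2-k}\nu(dy)$. Part 1 follows.

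Bessel's inequality applied to $\partial_ib(x)=\E[Z_i\{\gamma(x+Z)-b(x)\}]$ gives $|\nabla b|^2\le W$. If a function $f$ satisfies $|\nabla^if|\le C_i$ for all $i\ge0$, the Gagliardo--Nirenberg inequality \cite{Ni59} gives
\begin{equation}\label{GN}
\sup_{B(x,1)}|\nabla^jf|\le C_{j,\eps}\Big(\int_{B(x,1)}|f|\Big)^{1-\eps}\qquad(j\ge0,\ 0<\eps<1).
\end{equation}
Apply this to $f=V$, and to $f=\gamma-b(x)$, for which $\int_{B(x,1)}|f|\le CW(x)^{1/2}$. This proves Part 2.

Separating the part of $\nu$ in $B(x,1)$ with a smooth cutoff, and using (\ref{GN}) for $V$, we get
\[
|\nabla^js(x)|\le CM_j(x)+C\|\nu\|_{C^1(B(x,1))}\le CM_j(x)+C_\eps\,s(x)\,q(x)^{1-\eps},\qquad j=1,2.
\]
Part 3 follows, because $M_1^2\le M_0M_2$, $q\le C$ and $b=2\nabla\log s$.

By Part 3 and H\"older's inequality, $s\Theta\le4\nu+Cs\,q^{5/4}\le4\nu+CM_{5/2}$. Now $M_{5/2}=J*\nu$, where $J(z)=(1+|z|)^{-k-1/2}$ is radial and integrable. By the mean value inequality, $G(J*\nu)=J*G\nu\le C\,G\nu$. This proves Part 4. \hfill$\Box$

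\subsection{Proof of Lemma \ref{local}}\label{A3}

Constants may depend on $n$. Write $\langle f\rangle=\int f\psi m'$. All integrals converge, since $\psi$ decays exponentially and $m'$ grows at most polynomially. As $\log(\psi m')$ is Lipschitz, for $f\ge0$ and $0\le t\le1$,
\begin{equation}\label{shift}
\big\langle\E[e^{a|Z|}f(\cdot+tZ)]\big\rangle\le C_a\langle f\rangle .
\end{equation}
A product of two differently shifted functions is reduced to (\ref{shift}) by $2fg\le f^2+g^2$.

Put $\Psi=P\psi$, so that $\Psi\ge(1-C/L)\psi$ and $|\nabla^j\Psi|\le C_jL^{-j}\psi$. Put also
\[
F=\gamma-b,\qquad H=|b|^2+|F|+|\nabla b|+\sum_{j=1}^n|\nabla^j\gamma|.
\]
Then $|S|\le CH$, and $|\nabla^jm'|\le Cm'H'$ for $2\le j\le n$. By Lemma \ref{aux}, $H^2\le C(|b|^4+W^{1-1/(4n)})$. Distinguishing whether $W\ge L^{-2n}$, we obtain
\begin{equation}\label{H}
H^2\le C(|b|^3+L^{1/2}V+L^{-n}),
\end{equation}
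and likewise for $H'$. Since $b$ is a gradient, $\Delta b=\nabla\dv b=-\frac12\nabla(V+|b|^2)$. Therefore
\[
PF=b-Pb=\frac14\int_0^1\big(\nabla P_tV+P_t\nabla|b|^2\big)\,dt.
\]
As $\nabla P_tV=t^{-1/2}\E[Z\,V(\cdot+\sqrt tZ)]$, (\ref{shift}) gives
\begin{equation}\label{PF}
\langle|PF|\rangle\le C\langle V+|b||\nabla b|\rangle .
\end{equation}
Both inequalities of the lemma will come from the relation
\begin{equation}\label{key}
\int\psi D\,d\pi'=\int\Psi m'\big\{V+2F\cdot(\gamma'-b)-|F|^2\big\}+O({\cal E}),
\end{equation}
where ${\cal E}=L^{-1}\langle V+H^2+H'^2+(|b|+|b'|)|\nabla b|\rangle+L^{-n}\langle1\rangle$.

\medskip\noindent{\it Step 1: Expansion of the weight.} For a polynomial $p$,
\[
P(p\,\pi')=\sum_\alpha\frac1{\alpha!}\,\partial^\alpha Pp\;\partial^\alpha m'.
\]
Indeed, for $p(\theta)=e^{a\cdot\theta}$ this is the identity in (\ref{mgf}), and one differentiates at $a=0$. Let $p$ be the Taylor polynomial of $\psi$ at $x$ of degree $n-1$. The remainder is at most $CL^{-n}\psi(x)e^{C|\theta-x|}$. We bound its posterior mean by Lemma \ref{converse}, and the derivatives of its Gaussian convolution by differentiating the kernel. This gives
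\[
P(\psi\pi')=\sum_{|\alpha|<n}\frac1{\alpha!}\,\partial^\alpha\Psi\,\partial^\alpha m'+O(L^{-n}\psi m').
\]
By (\ref{stein}), $\int\psi D\,d\pi'=-\int S\,P(\psi\pi')$. The terms with $|\alpha|\ge2$ contribute $O(L^{-2}\langle HH'\rangle)$. Those with $|\alpha|=1$ contribute $-\int\nabla\psi\cdot P(S\nabla m')$, and
\[
P(S\nabla m')(y)=-D(y)\nabla m'(y)+\E\big[S(y+Z)\{\nabla m'(y+Z)-\nabla m'(y)\}\big].
\]
By $|\nabla^2m'|\le Cm'H'$ and (\ref{shift}), this contribution is $O(L^{-1}\langle V+H^2+H'^2\rangle)$. Hence
\[
\int\psi D\,d\pi'=-\int S\,\Psi m'+O({\cal E}).
\]

\noindent{\it Step 2: Integration by parts.} We have $S+V=2\dv F+2b\cdot F+|F|^2$. So $-\int S\,\Psi m'$ equals the integral on the right of (\ref{key}) plus
\[
2\int m'F\cdot\nabla\Psi=2\int\nabla\psi\cdot P(m'F).
\]
A first order Taylor expansion of $m'$ gives
\[
P(m'F)=m'\,PF+m'\,(\gamma'\cdot\nabla)PF+m'Q,\qquad\langle|Q|\rangle\le C\langle H^2+H'^2\rangle .
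\]
The first term is controlled by (\ref{PF}). For the second, $|\nabla PF|\le|\nabla b|+P|\nabla b|$ and, for every $z$,
\[
|\gamma'(y)|\le|b'(y+z)|+H'(y)+|z|\int_0^1H'(y+tz)\,dt.
\]
Hence $\langle|\gamma'||\nabla PF|\rangle\le C\langle|b'||\nabla b|+H^2+H'^2\rangle$. Since $|\nabla\psi|\le C\psi/L$, (\ref{key}) is proved.

\medskip\noindent{\it Step 3: Proof of (\ref{L1}).} For $\pi'=\pi$, the expression in braces in (\ref{key}) is $V+|F|^2$. By (\ref{H}),
\[
\int\psi D\,d\pi\ge(1-CL^{-1/2})\langle V\rangle-CL^{-1}\langle|b|^3+|b||\nabla b|\rangle-CL^{-n}\langle1\rangle .
\]
As $|b|^3+|b||\nabla b|$ is at most $C\Theta$ and at most $C|b|^2+V$, (\ref{L1}) holds for large $L$ with each choice of $U$.

\medskip\noindent{\it Step 4: Proof of (\ref{L2}).} By (\ref{H}), ${\cal E}\le C\langle\Theta+\Theta'+L^{-n}\rangle$. The expression in braces is at most $V+|F'|^2+2F\cdot(b'-b)$. Writing $F(y+Z)=\{\gamma(y+Z)-b(y)\}-\{b(y+Z)-b(y)\}$ and using $|\nabla b|^2\le W$, we get
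\[
\langle|F|^2\rangle\le C\langle P|F|^2\rangle\le C\langle W\rangle,
\]
and likewise for $F'$. It remains to bound $\int\Psi F\cdot Y=\int\psi\,P(F\cdot Y)$, where $Y=m'(b'-b)$. We have
\[
P(F\cdot Y)(y)=Y(y)\cdot PF(y)+\E\big[F(y+Z)\cdot\{Y(y+Z)-Y(y)\}\big],
\]
with $|Y|\le Cm'$ and $|\nabla Y|\le Cm'(|F'|+|b|^2+|b'|^2+|\nabla b|+|\nabla b'|)$. By (\ref{PF}) and (\ref{shift}), the integral is at most $C\langle\Theta+\Theta'\rangle$. \hfill$\Box$

\subsection{Proof of Lemma \ref{dom}}\label{A4}

We may increase $r_*$. Fix $z\in\R^k$; we shall bound $s(z)$. Until Step 3, constants do not depend on $r_*$.

\medskip\noindent{\it Step 1: A Whitney covering.} Put $r(y)=r_*+\min\{d(y),|y-z|\}/100$. Choose a maximal disjoint family of balls $B(x_i,r_i/5)$ with $r_i=r(x_i)$. As $r$ is $1/100$-Lipschitz, the balls $B_i=B(x_i,r_i)$ cover $\R^k$. Write $j\sim i$ if the dilates $4B_i$ and $4B_j$ meet. Then $r_j\asymp r_i$, and each $i$ has boundedly many such neighbors. Define
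\[
s_i=\int\frac{\nu(dy)}{(r_i+|y-x_i|)^{k-2}},\qquad
\bar s=\int\frac{\nu(dy)}{(r_*+|y-z|)^{k-2}},\qquad
g_i=(r_i+|z-x_i|)^{2-k}.
\]
For $j\sim i$ we have $s_j\asymp s_i$ and $g_j\asymp g_i$. For $y\in4B_i$ we have $g_i\asymp(r_*+|y-z|)^{2-k}$. Since $s=G\nu\asymp M_0$, we also have $s(x_i)\le Cr_i^{k-2}s_i$ and
\begin{equation}\label{si}
c\,s_i\le s\le Cs_i+C\nu(4B_i)\ \text{ on }B_i,\qquad s\le Cs_i+G(\nu{\bf 1}_{4B_i})\ \text{ on }2B_i.
\end{equation}
Put
\[
a_i=\frac1{s_i}\int_{B_i}s\,d\nu,\qquad T=\sum_ig_ia_i .
\]
Then $a_i\ge c\,\nu(B_i)$, so $\bar s\le CT$. Moreover $s_i\ge g_iM_0(z)$, so $T\le C\int s\,d\nu/M_0(z)<\infty$. Finally, by disjointness, for any $y$ and $t$ only boundedly many $i$ satisfy $t\le r_i\le2t$ and $|x_i-y|\le200r_i$. Thus
\begin{equation}\label{count}
\sum_{i:\,|x_i-y|\le200r_i}r_i^{-1}\le C/r_* .
\end{equation}

\noindent{\it Step 2: Absorption.} Call $i$ \emph{near} if $d(x_i)<3r_i$, in which case $r_i\le2r_*$. Otherwise call it \emph{heavy} if $\nu(4B_i)>s_i/r_i$, and \emph{light} if not.

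For heavy $i$, we have $r_i^{-2k}s(x_i)^2\le Cr_i^{-3}s_i\,\nu(4B_i)$. By (\ref{hyp}), (\ref{si}) and the symmetry of the Newtonian kernel,
\[
s_ia_i\le Cs_i\,\sigma(2B_i)+\int_{4B_i}G\sigma\,d\nu+Cr_*^{-3}s_i\,\nu(4B_i).
\]
Since $G\sigma\le\eta_0s$, it follows that
\[
a_i\le C\sigma(2B_i)+C(\eta_0+r_*^{-3})\sum_{j\sim i}a_j .
\]
Averaging $G\sigma\le\eta_0s$ over the sphere of radius $r_*$ about $z$ gives $\sum g_i\,\sigma(2B_i)\le C\eta_0\bar s$. So the heavy indices contribute at most $C(\eta_0+r_*^{-3})T$ to $T$.

For light $i$, (\ref{si}) gives
\begin{equation}\label{light}
a_i\le C\nu(B_i)\le Cs_i/r_i .
\end{equation}
If in addition $|x_i-z|\le d(x_i)$, then $|x_i-z|\le100r_i$ and $s_i\le C\bar s$. By (\ref{count}), these indices contribute at most $CT/r_*$.

Let $\cal I$ consist of the near indices and the light ones with $d(x_i)<|x_i-z|$. If $\eta_0$ is small and $r_*$ is large, in terms of $k$ alone, we conclude that $T\le2\sum_{i\in\cal I}g_ia_i$.

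\medskip\noindent{\it Step 3: Moving the remaining mass to $E$.} Constants may now depend on $r_*$. Then (\ref{light}) holds for near indices too, because $\nu(4B_i)\le(5r_i)^{k-2}s_i$. For each $i\in\cal I$ there is $p_i\in E$ with $|p_i-x_i|\le100r_i$. Let $\omega$ be the measure obtained by spreading the mass $\nu(B_i)$ uniformly over $B(p_i,1)$, for every $i\in\cal I$. Then
\[
G\omega(y)\asymp\sum_{i\in\cal I}\nu(B_i)\,(1+|y-p_i|)^{2-k}.
\]
At $y=z$, this and (\ref{light}) give $T\le C\,G\omega(z)$.

Now let $y$ be arbitrary. If $|y-x_i|>200r_i$, then $|y-p_i|\ge c|y-y'|$ for all $y'\in B_i$, so these terms sum to at most $Cs(y)$. For the other terms $s_i\le Cs(y)$, and they sum to at most $Cs(y)$ by (\ref{light}) and (\ref{count}). Thus $G\omega\le Cs$. The support of $\omega$ lies in $\{d\le1\}$, where $s\le u$, so the domination principle gives $G\omega\le Cu$ everywhere. Therefore
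\[
s(z)\le CM_0(z)\le C\bar s\le CT\le Cu(z),
\]
which completes the proof. \hfill$\Box$

\end{document}
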